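\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\dl}{\delta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Hr}{\mathcal H^r}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\title{An iterative method for Fredholm equations of the first kind and the Galerkin cost of adapting to unknown smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indratno and Ramm proved convergence of the scheme
\[
u_n^\dl=qu_{n-1}^\dl+(1-q)(K^*K+a_nI)^{-1}K^*f_\dl,\qquad a_n=\alpha_0q^n,
\]
with discretized operators and a discrepancy-type stopping rule. We weaken their consistency condition from $a_n^2$ to $o(a_n)$ and lower their threshold from $C\dl^\varepsilon$ to $C\dl$. Both changes are sharp. We then consider the class $\Hr$ of operators with approximation order $r$ in a fixed basis, and solutions in the range of $(K^*K)^{\mu/2}$ with $\mu$ unknown. For $0<\mu<1$, a suitable discretization of the scheme has error $O(\dl^{\mu/(1+\mu)})$ and uses $O(\dl^{-2/((1+\mu)r)})$ matrix entries of $K$. Adding a preliminary iteration extends the error bound to all $\mu\ge1$, with $O(\dl^{-1/r}\ln^{1+1/(2r)}(1/\dl))$ entries. In the worst case, no deterministic algorithm that has this accuracy on $\Hr$ for all $\mu>0$ can improve the order of either count.
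\end{abstract}

\section{Introduction}

Let $K$ be a compact integral operator in $H=L^2[0,1]$, and consider the equation
\be\label{eq}
(Ku)(x):=\int_0^1k(x,z)u(z)\,dz=f(x),\qquad 0\le x\le1 .
\ee
We suppose that it is solvable, and write $y$ for the solution orthogonal to the null space of $K$. The task is to approximate $y$ from data $f_\dl$ with $\|f_\dl-f\|\le\dl$. Put $T=K^*K$, $Q=KK^*$, $T_a=T+aI$ and $Q_a=Q+aI$.

Fix $\alpha_0>0$ and $q\in(0,1)$, and let $a_n=\alpha_0q^n$. Let $T^{(n)}$, $B_n$ and $Q^{(n)}$ be bounded operators which replace $T$, $K^*$ and $Q$ at step $n$. Set
\[
R_n=(T^{(n)}+a_nI)^{-1}B_n,\quad S_n=a_n(Q^{(n)}+a_nI)^{-1},\quad W_n=B_nK-T^{(n)} .
\]
In \cite{IR} Indratno and Ramm studied the scheme
\be\label{it}
u_n^\dl=qu_{n-1}^\dl+(1-q)R_nf_\dl,\qquad u_0^\dl=0,
\ee
which comes from the Dynamical Systems Method, with the stopping rule
\be\label{rule}
n_\dl=\min\{n\ge1:G_n\le\tau\},\qquad G_n=qG_{n-1}+(1-q)d_n,\quad G_0=0 .
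\ee
They take $d_n=\|S_nf_\dl\|$ and $\tau=C\dl^\varepsilon$, where $C>2$ and $0<\varepsilon<1$. Their main theorem \cite[Theorem 3.7]{IR} states that $u_{n_\dl}^\dl\to y$ as $\dl\to0$ if
\be\label{old1}
\|T-T^{(n)}\|\le\frac{a_n}2,\qquad \|K^*-B_n\|\le\frac{\sqrt{a_n}}2,\qquad \|Q-Q^{(n)}\|\le\frac{a_n}2
\ee
and
\be\label{old2}
\|W_n\|\le a_n^2 .
\ee
The discretization is refined along the iteration in order to save work, but the theorem estimates neither the error nor the work.

The usual setting for such estimates is as follows. The smoothness of $y$ is measured by the sets
\[
X_{\mu,\rho}(K)=\{T^{\mu/2}v:\ \|v\|\le\rho\},\qquad \mu,\rho>0,
\]
on which the optimal order of the error is $\dl^{\mu/(1+\mu)}$ (see \cite{EHN}). Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of $H$. Let $P_m$ be the orthogonal projector onto the span of $\phi_1,\dots,\phi_m$, with $P_0=0$. For $r>0$ define
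\[
\|K\|_r=\sup_{m\ge0}\,(m+1)^r\max\{\|(I-P_m)K\|,\|K(I-P_m)\|\},
\]
and $\Hr=\{K:\|K\|_r\le1\}$. For example, $\|K\|_r<\infty$ for the Legendre basis and a kernel of class $C^r$. The \emph{cost} of a computation is the number of distinct Galerkin entries $\la K\phi_j,\phi_i\ra$ that it reads. Access to $f_\dl$ and arithmetic operations are not counted.

Regularized projection methods were analysed by Plato and Vainikko \cite{PV}. Pereverzev \cite{P} reduced their cost by keeping only the entries in a hyperbolic cross. Cost bounds for various classes of equations are given in \cite{PS,SL}. Maass, Pereverzev, Ramlau and Solodky \cite{MPRS} combined an adaptively refined cross with the discrepancy principle, for unknown $\mu\le1$. This strategy was carried over to semiiterative methods by Solodky and Volynets \cite{SV} and by Erb and Semenova \cite{ES}. It approximates $T$ to an accuracy of order $\dl\sqrt a$ at the regularization parameter $a$. Up to a logarithmic factor, this leads to the cost
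\be\label{oldcost}
\dl^{-\frac{2+\mu}{(1+\mu)r}} .
\ee

We show that the exact order of the cost for unknown $\mu$ is
\be\label{N}
N_\mu(\dl)=
\begin{cases}
\dl^{-\frac2{(1+\mu)r}},&0<\mu<1,\\[1mm]
\dl^{-\frac1r}\bigl(\ln\frac1\dl\bigr)^{1+\frac1{2r}},&\mu\ge1 .
\end{cases}
\ee
For every $\mu>0$ this is smaller than \eqref{oldcost} by a power of $\dl$. Our results come in three steps.

\begin{enumerate}
\item Theorem \ref{T1} contains the theorem of \cite{IR}. It replaces \eqref{old1} by weaker relative bounds, replaces \eqref{old2} by $\|W_ny\|=o(a_n)$, and admits $\tau=C\dl$. Under a weighted bound on $W_n$, which also follows from \eqref{old2}, this threshold gives the optimal rate for $0<\mu<1$.
\item For $K\in\Hr$ the weaker hypotheses allow a cheap discretization. With it, the method \eqref{it}, \eqref{rule} has the optimal rate and cost $O(N_\mu(\dl))$ for $0<\mu<1$ (Theorem \ref{T2}). With a preliminary iteration, both bounds hold for all $\mu>0$ (Theorem \ref{T3}). Neither $\mu$ nor $\rho$ is used.
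\item Every deterministic algorithm with the optimal rate on $\Hr$ for all $\mu$ has worst-case cost at least $cN_\mu(\dl)$, even if it selects the entries adaptively (Theorem \ref{T4}).
\end{enumerate}

We know of no earlier matching bounds for unknown smoothness. Several of the tools are borrowed. Sections 2 and 3 adapt the classical spectral analysis of the discrepancy principle \cite{EHN}. Galerkin blocks of accuracy $\sqrt a$ go back to \cite{PV}, and the cross to \cite{P}. Applying a matrix to a vector with an accuracy adapted to that vector is an idea of Cohen, Dahmen and DeVore \cite{CDD}, used for ill-posed problems in \cite{RTZ}. The preliminary iteration is nonstationary iterated Tikhonov regularization \cite{HG,IR2}. The lower bounds use pairs of indistinguishable problems, as is customary in information-based complexity \cite{TW}.

In what follows $e=f_\dl-f$, and $E_\lambda$ is the spectral projector of $T$ for $[0,\lambda]$. The letter $c$ stands for positive constants independent of $n$, $\dl$ and $f_\dl$. They may depend on the parameters of the method, on the constants in the hypotheses, on a bound for $\|K\|$, and on $r,\mu,\rho$. Theorems \ref{T1}, \ref{T3} and \ref{T4} are the main results.

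\section{Error estimates for the iterative scheme}

We use the following hypotheses. In each of them $n\ge1$ is arbitrary, $a=a_n$, the inverses are assumed to exist and be bounded, and $M,\kappa$ do not depend on $n$:
\begin{gather}
\|T_a^{1/2}(T^{(n)}+aI)^{-1}T_a^{1/2}\|\le M,\qquad \|T_a^{-1/2}B_n\|\le M;\tag{H1}\\
\|S_n\|\le\kappa,\quad \|(Q^{(n)}+aI)^{-1}Q_a\|\le M,\quad \|Q_a^{-1}(Q^{(n)}+aI)\|\le M;\tag{H2}\\
\|T_a^{-1/2}W_nT_a^{1/2}\|\le Ma.\tag{H3}
\end{gather}

\begin{lem}\label{Lold}
Conditions \eqref{old1} imply {\rm(H1)} and {\rm(H2)} with $M=\kappa=2$. If in addition $Q^{(n)}$ is selfadjoint and nonnegative, one may take $\kappa=1$. If $\|W_n\|=O(a_n^{3/2})$, in particular if \eqref{old2} holds, then {\rm(H3)} holds with some $M$.
\end{lem}

\begin{proof}
The operators $T_a^{-1/2}(T^{(n)}+aI)T_a^{-1/2}$ and $Q_a^{-1}(Q^{(n)}+aI)$ differ from $I$ by at most $1/2$ in norm. So they and their inverses have norm at most $2$. Also $\|T_a^{-1/2}B_n\|\le\|T_a^{-1/2}K^*\|+1/2\le3/2$ and $\|S_n\|\le2a\|Q_a^{-1}\|\le2$. If $Q^{(n)}\ge0$, then $\|S_n\|\le1$. The last claim follows from $\|T_a^{-1/2}\|\le a^{-1/2}$ and $\|T_a\|\le\|T\|+a_1$.
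\end{proof}

Define $b(a)=\sqrt a\,\|T_a^{-1/2}y\|$ and $d(a)=a\|Q_a^{-1}f\|$.

\begin{lem}\label{Lb}
One has $b(a)\to0$ as $a\to0$, and
\be\label{bd}
d(a)\le\sqrt a\,b(a),\qquad b(a)\le\|E_\lambda y\|+\sqrt{2/\lambda}\;d(a)\quad(0<\lambda\le a).
\ee
If $y\in X_{\mu,\rho}(K)$ and $\mu\le1$, then $\|E_\lambda y\|\le\rho\lambda^{\mu/2}$ and $b(a)\le\rho a^{\mu/2}$.
\end{lem}

\begin{proof}
By the spectral theorem,
\[
b(a)^2=\int\frac a{a+s}\,d\la E_sy,y\ra,\qquad
d(a)^2=\int\frac{as}{a+s}\cdot\frac a{a+s}\,d\la E_sy,y\ra .
\]
The measure has no mass at $0$, so $b(a)\to0$ by dominated convergence. The factor $as/(a+s)$ is at most $a$, and it is at least $\lambda/2$ when $a,s\ge\lambda$. This gives \eqref{bd}. For the last claim use $\|E_\lambda T^{\mu/2}\|\le\lambda^{\mu/2}$ and $as^\mu/(a+s)\le a^\mu$.
\end{proof}

The effect of $W_n$ on the iterates is described by
\[
\xi_n=(T^{(n)}+a_nI)^{-1}W_ny,\qquad D_n=\sum_{j=1}^nw_j^{(n)}\xi_j,\qquad w_j^{(n)}=(1-q)q^{n-j}.
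\]

\begin{lem}\label{Lerr}
If {\rm(H1)} holds, then $\|\xi_n\|\le M\|W_ny\|/a_n$ and
\begin{align}
\|R_nf_\dl-y-\xi_n\|&\le c\bigl(b(a_n)+\dl/\sqrt{a_n}\bigr),\label{one}\\
\|u_n^\dl-y-D_n\|&\le c\Bigl(\sum_{j=1}^nw_j^{(n)}b(a_j)+\dl/\sqrt{a_n}\Bigr).\label{avg}
\end{align}
If {\rm(H3)} holds too, then $\xi_n$ and $D_n$ may be omitted from \eqref{one} and \eqref{avg}.
\end{lem}

\begin{proof}
Let $a=a_n$. By (H1),
\be\label{res}
\|(T^{(n)}+aI)^{-1}x\|\le Ma^{-1/2}\|T_a^{-1/2}x\|,\qquad x\in H .
\ee
This gives the bound for $\xi_n$. It also gives \eqref{one}, because
\[
R_nf_\dl-y-\xi_n=(T^{(n)}+aI)^{-1}(-ay+B_ne).
\]
The weights $w_j^{(n)}$ sum to $1-q^n$, so
\[
u_n^\dl-y-D_n=-q^ny+\sum_{j=1}^nw_j^{(n)}(R_jf_\dl-y-\xi_j).
\]
Since $\|y\|\le(1+\|T\|/a_1)^{1/2}b(a_1)$, we have $q^n\|y\|\le cw_1^{(n)}b(a_1)$, and \eqref{avg} follows. Finally, (H3) and \eqref{res} give $\|\xi_n\|\le M^2b(a_n)$.
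\end{proof}

\section{The stopping rule}

We allow an error in the computed discrepancy. Assume that $\eta\ge0$ and
\be\label{tol}
\bigl|d_n-\|S_nf_\dl\|\bigr|\le\eta\dl,\qquad C>\kappa+\eta,\qquad \tau\ge C\dl,\qquad \lim_{\dl\to0}\tau=0 .
\ee

\begin{lem}\label{Lstop}
Under {\rm(H2)} and \eqref{tol} the index $n_\dl$ is finite, and
\be\label{stop1}
\sum_{j=1}^{n_\dl}w_j^{(n_\dl)}d(a_j)\le2M\tau,\qquad \lim_{\dl\to0}\frac\tau{\sqrt{a_{n_\dl}}}=0 .
\ee
If $f\ne0$, then $n_\dl\to\infty$. If $y\in X_{\mu,\rho}(K)$, $0<\mu<1$ and $\tau\le1$, then
\be\label{alow}
a_{n_\dl}\ge c\,\tau^{2/(1+\mu)} .
\ee
\end{lem}

\begin{proof}
By (H2), $M^{-1}d(a_n)\le\|S_nf\|\le Md(a_n)$. Moreover, $d_n$ differs from $\|S_nf\|$ by at most $(\kappa+\eta)\dl$. Summing with the weights and using \eqref{bd}, we get
\[
\frac1M\sum_{j=1}^nw_j^{(n)}d(a_j)-(\kappa+\eta)\dl\le G_n\le(\kappa+\eta)\dl+M\sqrt{a_n}\,\beta_n,
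\]
where $\beta_n=\sum_{j=1}^nq^{(n-j)/2}b(a_j)$. Since $b(a_j)\to0$, also $\beta_n\to0$.

The upper bound shows that $n_\dl$ is finite. The lower bound gives the inequality in \eqref{stop1}. Its term $j=1$ shows that $q^{n_\dl}\to0$ if $f\neq0$.

If $n_\dl>1$, then $G_{n_\dl-1}>\tau$. Since $\dl\le\tau/C$, it follows that
\be\label{late}
\tau\le c\sqrt{a_{n_\dl}}\,\beta_{n_\dl-1}.
\ee
Thus $\tau/\sqrt{a_{n_\dl}}\le\max\{\tau/\sqrt{a_m},\,c\sup_{n\ge m}\beta_n\}$ for every $m\ge1$. This proves the limit in \eqref{stop1}.

Under the source condition, $\beta_n\le\rho a_n^{\mu/2}\sum_{i\ge0}q^{(1-\mu)i/2}$, and \eqref{late} gives \eqref{alow}. For $n_\dl=1$, \eqref{alow} holds with $c=a_1$.
\end{proof}

\begin{thm}\label{T1}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{tol}, and let $\dl\to0$.
\begin{enumerate}
\item[\rm(i)] One has $\|u_{n_\dl}^\dl-y-D_{n_\dl}\|\to0$. Hence $u_{n_\dl}^\dl\to y$ if and only if $D_{n_\dl}\to0$.
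\item[\rm(ii)] If $\|W_ny\|=o(a_n)$, or if {\rm(H3)} holds, then $u_{n_\dl}^\dl\to y$.
\item[\rm(iii)] If {\rm(H3)} holds, $y\in X_{\mu,\rho}(K)$, $0<\mu<1$ and $\tau\le1$, then
\[
\|u_{n_\dl}^\dl-y\|\le c\,\tau^{\mu/(1+\mu)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
From \eqref{avg}, \eqref{bd} and \eqref{stop1},
\be\label{key}
\|u_{n_\dl}^\dl-y-D_{n_\dl}\|\le c\bigl(\|E_\lambda y\|+\tau/\sqrt\lambda\bigr),\qquad0<\lambda\le a_{n_\dl}.
\ee
Under (H3) the same holds without $D_{n_\dl}$. For $\lambda=\min\{a_{n_\dl},\tau\}$ the right side tends to zero, by \eqref{stop1}. This proves (i), and (ii) under (H3).

If $\|W_ny\|=o(a_n)$, then $\xi_n\to0$, and so $D_n\to0$. Either $n_\dl\to\infty$, or $y=0$ and all $D_n$ vanish. This completes (ii).

For (iii), take $\lambda$ in \eqref{key} equal to the right side of \eqref{alow}.
\end{proof}

By Lemma \ref{Lold}, the theorem of \cite{IR} is a special case of (ii).

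\begin{rem}
The conditions $o(a_n)$ and $C>\kappa$ (for $\eta=0$) are sharp, even under \eqref{old1}. Let $y,\psi$ be orthonormal, and let $K=\la\cdot,y\ra y$.

First take $B_n=K^*$, $Q^{(n)}=Q$ and $T^{(n)}=T-\epsilon a_n\la\cdot,y\ra\psi$, where $0<\epsilon\le1/2$. Then $\|W_n\|=\epsilon a_n$ and $\xi_n=\epsilon\psi$. By (i), $u_{n_\dl}^\dl\to y+\epsilon\psi$.

Next take $Q^{(n)}=Q-(1-1/\kappa)a_n\la\cdot,\psi\ra\psi$ with $1\le\kappa\le2$, and $f_\dl=f+\dl\psi$. Then $\|S_n\|=\kappa$ and $\|S_nf_\dl\|>\kappa\dl$ for all $n$. For small $\dl$ also $G_1>\kappa\dl$, so the rule with $\tau=\kappa\dl$ never stops.
\end{rem}

\section{Choice of the finite-dimensional approximations}

In this section and the next, $K\in\Hr$ and
\be\label{par}
0<\dl\le1/3,\qquad 0<\eta\le1/2,\qquad C>1+2\eta .
\ee
For $k\ge0$ put $\Pi_k=I-P_{2^k-1}$ and $\Delta_k=\Pi_k-\Pi_{k+1}$. Thus $\Delta_k$ projects onto the $2^k$ coordinates with indices in $[2^k,2^{k+1})$, and $\|\Pi_kK\|,\|K\Pi_k\|\le2^{-rk}$.

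We first describe how to compute $Kx$ to accuracy $\eta\dl$ for a vector $x$ with finitely many nonzero coordinates. For $\omega>0$ let
\be\label{Phi}
\Phi_k(\omega)=\min_{\ell=0,1,\dots}\Bigl\{\max(2^k,\ell+1)^{-2r}\|(I-P_\ell)x\|^2+\omega2^k\ell\Bigr\}.
\ee
Choose the largest $\omega\in\{1,\frac12,\frac14,\dots\}$ with $\sum_k\Phi_k(\omega)\le\eta^2\dl^2$. It exists by dominated convergence, because $\Phi_k(\omega)\le4^{-rk}\|x\|^2$ and $\Phi_k(\omega)\to0$ as $\omega\to0$. Let $\ell_k$ be the least minimizer in \eqref{Phi} for this $\omega$, and define
\[
[Kx]=\sum_{k\ge0}\Delta_kKP_{\ell_k}x .
\]
The sum is finite, since $\ell_k=0$ when $\omega2^k>\|x\|^2$.

The next lemma counts the entries needed for a whole family of vectors at once. This is why the number of iterations will not enter the cost.

\begin{lem}\label{Lapply}
One has $\|Kx-[Kx]\|\le\eta\dl$. Let $0<\nu\le1$ and $\Theta\ge1$. There is a set of at most $cN_\nu(\dl/\Theta)$ entries, with $c=c(r,\nu,\eta)$, which contains those used in $[Kx]$ for every $x$ satisfying
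\be\label{tail}
\|(I-P_\ell)x\|\le\Theta(\ell+1)^{-r\nu},\qquad\ell\ge0 .
\ee
\end{lem}

\begin{proof}
We have $\|\Delta_kK(I-P_\ell)\|\le\max(2^k,\ell+1)^{-r}$, and the $\Delta_k$ have orthogonal ranges. Hence $\|Kx-[Kx]\|^2\le\sum_k\Phi_k(\omega)\le\eta^2\dl^2$.

Define $\bar\Phi_k$ by \eqref{Phi}, with the right side of \eqref{tail} in place of $\|(I-P_\ell)x\|$. Then $\Phi_k\le\bar\Phi_k$. The function $\bar\Phi_k(\omega)$ is nondecreasing, and $\bar\Phi_k(\omega)/\omega$ is nonincreasing. Suppose that $\omega_*\le1$ satisfies $\sum_k\bar\Phi_k(\omega_*)\le\eta^2\dl^2$. Then the chosen $\omega$ is at least $\omega_*/2$, so
\[
2^k\ell_k\le\bar\Phi_k(\omega)/\omega\le2\bar\Phi_k(\omega_*)/\omega_* .
\]
This bound for $\ell_k$ does not depend on $x$. So the total number of entries is at most $2\omega_*^{-1}\sum_k\bar\Phi_k(\omega_*)$.

To find $\omega_*$, write $\omega_*=\Theta^2m^{-2-2r(1+\nu)}$ with a real $m\ge3$, and put $t=2^k/m$. For any $g>0$ the choice $\ell=\lfloor mg\rfloor$ gives
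\[
\bar\Phi_k(\omega_*)\le\omega_*m^2\bigl\{\max(t,g)^{-2r}g^{-2r\nu}+tg\bigr\}.
\]
For $t\le1$ take $g=t^{-1/2}$. The expression in braces is then $t^{r(1+\nu)}+t^{1/2}$. For $t>1$ take $g=t^{-2/(1+\nu)}$. It is then $t^{-2r\zeta}+t^{-\zeta}$, where $\zeta=(1-\nu)/(1+\nu)$.

If $\nu<1$, the sum of these expressions over $k$ is bounded independently of $m$. If $\nu=1$, the terms with $t\le m$ sum to at most $c\ln m$. For the remaining terms the choice $\ell=0$ gives
\[
\sum_{2^k>m^2}\bar\Phi_k(\omega_*)\le c\Theta^2m^{-4r}=c\,\omega_*m^2 .
\]
In both cases
\[
\sum_k\bar\Phi_k(\omega_*)\le c\,\omega_*m^2\Lambda=c\,\Theta^2m^{-2r(1+\nu)}\Lambda,
\]
where $\Lambda=1$ for $\nu<1$ and $\Lambda=\ln m$ for $\nu=1$. Choose $m$ by
\[
m^{r(1+\nu)}=c'\,\Theta/\dl\quad(\nu<1),\qquad
m^{2r}=c'(\Theta/\dl)\sqrt{\ln(\Theta/\dl)}\quad(\nu=1).
\]
For a large $c'=c'(r,\nu,\eta)$ both requirements on $\omega_*$ are met. The number of entries is at most $cm^2\Lambda\le cN_\nu(\dl/\Theta)$.
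\end{proof}

We now choose the operators in \eqref{it} and \eqref{rule}:
\be\label{choice}
\begin{gathered}
m_n=\lceil(\eta^2a_n)^{-1/(2r)}\rceil,\qquad K_n=P_{m_n}KP_{m_n},\\
T^{(n)}=K_n^*K_n,\qquad B_n=K_n^*,\qquad Q^{(n)}=KK_n^* .
\end{gathered}
\ee
The operator $Q^{(n)}$ is never formed. It is chosen so that $S_nf_\dl$ is the residual of $R_nf_\dl$ with respect to the exact operator $K$.

\begin{lem}\label{Lgal}
For the choice \eqref{choice} one has $S_n=I-KR_n$, and {\rm(H1)--(H3)} hold with $M=9$ and $\kappa=1+\eta$.
\end{lem}

\begin{proof}
Write $a=a_n$ and $P=P_{m_n}$. The norms of $K(I-P)$ and $(I-P)K$ are at most $\eta\sqrt a$. Hence $\|K-K_n\|\le2\eta\sqrt a\le\sqrt a$. It follows that $T_a\le3(T^{(n)}+aI)$ and $\|T_a^{-1/2}K_n^*\|\le2$. So the two norms in (H1) are at most $3$ and $2$.

Next, $W_n=K_n^*K(I-P)$, and $\|(I-P)T_a^{1/2}\|^2=\|(I-P)T_a(I-P)\|\le2a$. So the norm in (H3) is at most $2\cdot\eta\sqrt a\cdot\sqrt{2a}\le\sqrt2\,a$.

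The ranges of $K_n^*$ and $R_n$ lie in that of $P$, and $K_n^*KP=T^{(n)}$. Therefore
\[
R_nKK_n^*=K_n^*-aR_n=K_n^*KR_n .
\]
These identities show that both products of $I-KR_n$ and $KK_n^*+aI$ equal $aI$. Thus $S_n$ exists and equals $I-KR_n$. Since $\|R_n\|\le1/(2\sqrt a)$,
\[
\|S_n\|\le\|I-K_nR_n\|+\|K-K_n\|\,\|R_n\|\le1+\eta .
\]
Further, $S_nQ=K(I-R_nK)K^*=K(T^{(n)}+aI)^{-1}(aI-W_n)K^*$. Using $\|KT_a^{-1/2}\|\le1$ and the bounds already proved, we get
\[
\|S_nQ_a\|\le3(1+\sqrt2)a+(1+\eta)a\le9a .
\]
Finally, $Q^{(n)}=QP-K(I-P)K^*P$, so $\|Q_a^{-1}(Q^{(n)}+aI)\|\le2+\eta^2$.
\end{proof}

\begin{thm}\label{T2}
Let $K\in\Hr$ and assume \eqref{par}. Run \eqref{it}, \eqref{rule} with the operators \eqref{choice} and with
\[
v_n=R_nf_\dl,\qquad d_n=\|[Kv_n]-f_\dl\|,\qquad\tau=C\dl .
\]
Then $u_{n_\dl}^\dl\to y$ as $\dl\to0$. If $y\in X_{\mu,\rho}(K)$, $0<\mu<1$ and $C\dl\le1$, the error is at most $c\dl^{\mu/(1+\mu)}$ and the total cost is at most $cN_\mu(\dl)$.
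\end{thm}

\begin{proof}
By Lemmas \ref{Lapply} and \ref{Lgal}, Theorem \ref{T1} applies. It remains to count the entries. The blocks $K_n$ are nested, and $m_{n_\dl}^2\le cN_\mu(\dl)$ by \eqref{alow}.

For the residuals we check \eqref{tail}. The inequality $\|T^{\mu/2}x\|\le\|Kx\|^\mu\|x\|^{1-\mu}$ gives $\|T^{\mu/2}(I-P_\ell)\|\le(\ell+1)^{-r\mu}$. Taking adjoints, we get
\[
\|(I-P_\ell)y\|\le\rho(\ell+1)^{-r\mu}.
\]
Let $n\le n_\dl$. Lemmas \ref{Lb} and \ref{Lerr}, with \eqref{alow}, give $\|v_n-y\|\le ca_n^{\mu/2}\le cm_n^{-r\mu}$. Hence $\|(I-P_\ell)v_n\|\le c(\ell+1)^{-r\mu}$ for $\ell<m_n$. For $\ell\ge m_n$ the left side is zero. So all these $v_n$ satisfy \eqref{tail} with $\nu=\mu$ and one constant $\Theta$, and Lemma \ref{Lapply} completes the proof.
\end{proof}

\begin{rem}
The operators $T^{(n)},B_n$ in \eqref{choice} use $O(a_n^{-1/r})$ entries. Conditions \eqref{old1} and \eqref{old2} would require at least the square of this order. Indeed, suppose that a deterministic procedure guarantees them on $\Hr$ and reads $N$ entries of $K=\frac12P_1$. It misses an entry $(1,l)$ with $2\le l\le N+2$. So it returns the same $T^{(n)},B_n$ for $K'=K+\frac12l^{-r}\la\cdot,\phi_l\ra\phi_1\in\Hr$. Then
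\[
2a_n^2\ge\|B_n(K'-K)\|\ge\tfrac14(1-\sqrt{a_n})\,l^{-r},
\]
and $N\ge ca_n^{-2/r}$ for large $n$.
\end{rem}

\section{Solutions of arbitrary smoothness}

To treat $\mu\ge1$ we place a higher order iteration in front of \eqref{it}. Let $L$ be the least positive integer such that
\[
h:=4^{-rL}\le\dl\big/\sqrt{\ln(1/\dl)} .
\]
Define
\[
A=\sum_{i+j<2L}\Delta_iK\Delta_j,\qquad Z=K-A,\qquad V=A^*A .
\]
The operator $A$ uses at most $2L\,4^L\le cN_1(\dl)$ entries.

\begin{lem}\label{Lcross}
With $c=c(r)$, one has $\|A\Pi_k\|+\|\Pi_kA\|\le c2^{-rk}$ for $k\ge0$, and
\begin{gather}
\|Z\|\le c\sqrt h,\qquad\|A^*ZK^*\|\le ch^{3/2},\label{cr1}\\
\|ZK^*\|+\|Q-AA^*\|+\|T-V\|\le c\dl .\label{cr2}
\end{gather}
\end{lem}

\begin{proof}
The class $\Hr$ and the construction of $A$ are invariant under taking adjoints. The operator $A\Delta_j$ is $K\Delta_j$ followed by an orthogonal projector. Hence $\|A\Delta_j\|\le2^{-rj}$, and the first claim follows by summation.

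Write $Z=\sum_{i=0}^{2L}Z_i$, where
\[
Z_i=\Delta_iK\Pi_{2L-i}\ \ (i<L),\qquad Z_L=\Pi_LK\Pi_L,\qquad Z_i=\Pi_iK\Delta_{2L-i}\ \ (i>L).
\]
Then $Z_i=\Pi_iZ_i\Pi_{2L-i}$ and $\|Z_i\|\le\sqrt h\,2^{-r|i-L|}$. Consequently $\|A^*Z_iK^*\|\le ch\|Z_i\|$. Summation gives \eqref{cr1}.

For $i<2L$ we have $\Delta_iZK^*=\Delta_iK\,\Pi_{2L-i}K^*$, which has norm at most $h$. So does $\Pi_{2L}ZK^*=\Pi_{2L}KK^*$. These operators have orthogonal ranges, so $\|ZK^*\|\le\sqrt{2L+1}\,h\le c\dl$. Now $Q-AA^*=ZK^*+KZ^*-ZZ^*$. The bound for $T-V$ follows on replacing $K$ by $K^*$.
\end{proof}

The next estimate is well known. We include its short proof.

\begin{lem}\label{Lpow}
Let $t>0$, and let $T,V$ be selfadjoint operators with spectra in $[0,M]$. Then $\|T^t-V^t\|\le c(t,M)\|T-V\|^{\min(1,t)}$.
\end{lem}

\begin{proof}
Let $\epsilon=\|T-V\|$. For $t\le1$, operator monotonicity gives $T^t\le(V+\epsilon I)^t\le V^t+\epsilon^tI$, and $T$ and $V$ may be interchanged.

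For $1<t<2$ use $x^t=c_t\int_0^\infty x^2(x+s)^{-1}s^{t-2}ds$. The difference $T^2(T+sI)^{-1}-V^2(V+sI)^{-1}$ equals
\[
(T-V)-s(T+sI)^{-1}(T-V)\,s(V+sI)^{-1}.
\]
Its norm is at most $2\epsilon\min(1,M/s)$, which is integrable against $s^{t-2}$.

For $t\ge2$ use $T^t-V^t=T(T^{t-1}-V^{t-1})+(T-V)V^{t-1}$ repeatedly.
\end{proof}

The complete algorithm is as follows.
\begin{itemize}
\item[(1)] Put $\gamma_0=0$. For $n=1,2,\dots$, as long as $a_n\ge h$:
\begin{itemize}
\item[(a)] compute $\gamma_n=(AA^*+a_nI)^{-1}(a_n\gamma_{n-1}+f_\dl)$ and $z_n=A^*\gamma_n$;
\item[(b)] if $\|\gamma_n\|>\ln(1/\dl)$, pass to the next $n$;
\item[(c)] otherwise compute $[Kz_n]$, and if $\|[Kz_n]-f_\dl\|\le C\dl$, return $u^\dl=z_n$ and stop.
\end{itemize}
\item[(2)] If nothing has been returned, run the method of Theorem \ref{T2} and return $u^\dl=u_{n_\dl}^\dl$.
\end{itemize}

\begin{thm}\label{T3}
Assume \eqref{par}. For every $K\in\Hr$ and every solvable equation \eqref{eq}, the algorithm terminates and $u^\dl\to y$ as $\dl\to0$. For all $\mu,\rho>0$ there are $c,\dl_0>0$ such that
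\[
\|u^\dl-y\|\le c\,\dl^{\mu/(1+\mu)},\qquad \text{cost}\le c\,N_\mu(\dl),
\]
whenever $K\in\Hr$, $y\in X_{\mu,\rho}(K)$ and $\|f_\dl-Ky\|\le\dl\le\dl_0$.
\end{thm}

\begin{proof}
Stage (1) has finitely many steps, and stage (2) terminates by Lemma \ref{Lstop}. By Lemma \ref{Lcross},
\be\label{ztail}
\|(I-P_\ell)z_n\|\le c\|\gamma_n\|(\ell+1)^{-r},\qquad\ell\ge0 .
\ee
If $z_n$ is returned, then by Lemma \ref{Lapply}
\be\label{zres}
\|K(z_n-y)\|\le(C+\eta+1)\dl .
\ee

\emph{Convergence, and the case $\mu<1$.} Suppose that $z_n$ is returned, and let $0<\lambda\le\dl$. Since $z_n=K^*\gamma_n-Z^*\gamma_n$, test (b) gives $\|E_\lambda z_n\|\le(\sqrt\lambda+c\sqrt h)\ln(1/\dl)$. Together with \eqref{zres} this yields
\[
\|z_n-y\|\le\|E_\lambda y\|+c\sqrt\dl\,\ln(1/\dl)+c\dl/\sqrt\lambda .
\]
For $\lambda=\dl$ the right side tends to zero. If $y\in X_{\mu,\rho}(K)$ with $\mu<1$, then $\lambda=\dl^{2/(1+\mu)}$ makes it $O(\dl^{\mu/(1+\mu)})$.

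By \eqref{ztail} and Lemma \ref{Lapply} with $\nu=1$ and $\Theta=c\ln(1/\dl)$, stage (1) costs at most $c\dl^{-1/r}$ times a power of $\ln(1/\dl)$. For $\mu<1$ this is $o(N_\mu(\dl))$. Stage (2) is covered by Theorem \ref{T2}.

\emph{The case $\mu\ge1$.} We show that stage (1) returns an accurate vector. All terms $o(\cdot)$ below are uniform in $K$, $y$ and $f_\dl$.

By the polar decomposition and $\|K\|\le1$, we have $y=K^*v'$ with $\|v'\|\le\rho$. Moreover,
\be\label{src}
y=V^{\mu/2}\tilde v+y_1,\qquad\|\tilde v\|\le\rho,\qquad\|y_1\|=o(\dl^{\mu/(1+\mu)}).
\ee
For $\mu=1$ this follows from $y=A^*v'+Z^*v'$, \eqref{cr1} and $h=o(\dl)$. For $\mu>1$ it follows from \eqref{cr2} and Lemma \ref{Lpow}, because $\min(1,\mu/2)>\mu/(1+\mu)$.

By induction, $\gamma_n=g_n(AA^*)f_\dl$, where
\[
g_n(s)=\frac{1-\pi_n(s)}s,\qquad\pi_n(s)=\prod_{j=1}^n\frac{a_j}{a_j+s}.
\]
For $s\ge0$ we have $0\le\pi_n(s)\le1$ and
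\be\label{filter}
0\le g_n(s)\le\frac c{s+a_n},\qquad (s+a_n)^t\pi_n(s)\le c_ta_n^t\quad(0<t\le n).
\ee
The first bound follows from $sg_n(s)\le1$ and $g_n(s)\le\sum_{j\le n}1/a_j$. For the second, keep only the last $\lceil t\rceil$ factors of $\pi_n$. In particular $\|g_n(V)A^*\|\le c/\sqrt{a_n}$. Since $f_\dl=Ay+Zy+e$,
\be\label{split}
z_n-y=x_n+g_n(V)A^*e,\qquad x_n=-\pi_n(V)y+g_n(V)A^*ZK^*v' .
\ee

Let $\lambda=\theta\dl^{2/(1+\mu)}$, where $\theta\in(0,1)$ will be fixed below. Then $\lambda\ge\theta\dl$, so $h=o(\lambda)$. Let $n_*$ be the first index with $a_{n_*}\le\lambda$. Then $n_*\to\infty$ as $\dl\to0$, and for small $\dl$ we have $a_n>q\lambda\ge h$ for all $n\le n_*$. By \eqref{cr2}, $\|f_\dl-AA^*v'\|\le c\dl$. Therefore
\be\label{gam}
\|\gamma_n\|\le\rho+c\dl/a_n\le c/\theta,\qquad n\le n_* .
\ee
So for small $\dl$ no index $n\le n_*$ is skipped in (b).

Take $n=n_*$ and $a=a_{n_*}$. For small $\dl$ we have $\|Z\|\le\sqrt a$. Hence \eqref{src}, \eqref{filter} and \eqref{cr1} give
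\[
\|Kx_n\|\le2\|(V+aI)^{1/2}x_n\|\le c\Bigl(a^{\frac{1+\mu}2}+\sqrt a\,\|y_1\|+\frac{h^{3/2}}{\sqrt a}\Bigr)\le c\theta\dl+o(\dl),
\]
with $c$ independent of $\theta$. Also
\[
Kz_n-f_\dl=Kx_n-\pi_n(AA^*)e+Zg_n(V)A^*e,
\]
and the last term has norm at most $c\dl\sqrt{h/a}=o(\dl)$. Thus
\[
\|[Kz_{n_*}]-f_\dl\|\le(1+\eta+c\theta+o(1))\,\dl .
\]
Fix $\theta$ so that $c\theta\le\eta$ here. Then, for small $\dl$, stage (1) returns some $z_n$ with $n\le n_*$. By \eqref{ztail}, \eqref{gam} and Lemma \ref{Lapply}, the total cost is at most $cN_1(\dl)$.

Let $x=z_n-y$ for the returned $z_n$, and let $\tilde E$ be the spectral projector of $V$ for $[0,\lambda]$. By \eqref{split}, \eqref{src} and \eqref{cr2},
\[
\|\tilde Ex\|\le\rho\lambda^{\mu/2}+\|y_1\|+c\dl/\sqrt{a_n}\le c\,\dl^{\mu/(1+\mu)} .
\]
By \eqref{zres} and \eqref{cr1},
\[
\|(I-\tilde E)x\|\le\frac{\|Ax\|}{\sqrt\lambda}\le\frac{c\dl}{\sqrt\lambda}+c\sqrt{h/\lambda}\;\|x\| .
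\]
For small $\dl$ the last term is at most $\|x\|/2$. Adding the two estimates gives $\|x\|\le c\dl^{\mu/(1+\mu)}$.
\end{proof}

\section{Lower bounds for the cost}

Consider any deterministic algorithm that receives $\dl$ and $f_\dl$, reads finitely many entries of $K$, and returns an element of $H$. Each entry may be selected using $f_\dl$ and the entries read before. Call the algorithm \emph{order optimal for $\nu$} if, for some $C_0$ and all small $\dl$, its error is at most $C_0\dl^{\nu/(1+\nu)}$ whenever $K\in\Hr$, $y\in X_{\nu,1}(K)$ and $\|f_\dl-Ky\|\le\dl$.

Run such an algorithm on $K\in\Hr$ and $f_\dl=Ky$, where $y\in X_{\nu,1}(K)$. Suppose that $K'\in\Hr$ agrees with $K$ at all entries read, and that $y'\in X_{\nu,1}(K')$ satisfies $K'y'=Ky$. The output is the same for both problems, so
\be\label{two}
\|y-y'\|\le2C_0\dl^{\nu/(1+\nu)} .
\ee

\begin{lem}\label{Llow1}
Let an algorithm be order optimal for some $\nu\in(0,1)$. For each small $\dl$ there are $K\in\Hr$ and $y\in X_{\nu,1}(K)$ such that its cost for $f_\dl=Ky$ is at least $cN_\nu(\dl)$.
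\end{lem}

\begin{proof}
For an integer $m\ge1$ put $\sigma=m^{-r}$ and
\[
K=\frac\sigma2P_m,\qquad y=\frac{(\sigma/4)^\nu}{2\sqrt m}\sum_{j=1}^m\phi_j\in X_{\nu,1}(K).
\]
Suppose that fewer than $m^2/2$ entries are read. Then some row $i\le m$ has a set $J\subset\{1,\dots,m\}$ of at least $m/2$ unread positions. Let
\[
\psi=|J|^{-1/2}\sum_{j\in J}\phi_j,\qquad K'=K+\frac\sigma4\la\cdot,\psi\ra\phi_i .
\]
Both operators are supported in the first $m$ rows and columns and have norm at most $\sigma$. So both lie in $\Hr$.

On $P_mH$ the singular values of $K'$ lie in $[\sigma/4,3\sigma/4]$. Hence $K'y'=Ky$ has a solution $y'\in P_mH$ with $\|y'\|\le2\|y\|=(\sigma/4)^\nu$, and $y'\in X_{\nu,1}(K')$. Moreover,
\[
\|y-y'\|\ge\frac4{3\sigma}\|(K'-K)y\|\ge\frac{\|y\|}{3\sqrt2}=c\,m^{-r\nu}.
\]
For $m=\lfloor\epsilon\dl^{-1/((1+\nu)r)}\rfloor$ with a small fixed $\epsilon>0$, this contradicts \eqref{two}.
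\end{proof}

The second bound holds for one fixed equation whose solution is an eigenvector of $T$. The algorithm has to exclude a rough component of the solution whose effect on the data is cancelled by unread entries. This cancellation can be spread over logarithmically many blocks of rows.

\begin{lem}\label{Llow2}
There are $K_0\in\Hr$, a unit eigenvector $x$ of $K_0^*K_0$ with positive eigenvalue, and $t_0>0$ with the following property. Let $0<t\le t_0$, and let an algorithm be order optimal for some $\nu\in(0,1)$. Then its cost for $K=K_0$ and $f_\dl=tK_0x$ is at least $cN_1(\dl)$ for all small $\dl$, where $c=c(r,\nu,t,C_0)$.
\end{lem}

\begin{proof}
We use the following consequence of H\"older's inequality for the spectral measure:
\be\label{interp}
u=K^*\zeta\quad\Longrightarrow\quad u\in X_{\nu,\rho}(K)\ \text{ with }\ \rho=\|\zeta\|^\nu\|u\|^{1-\nu}.
\ee

\emph{The equation.} Let $\mathcal O=\{3,5,7,\dots\}$ and
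\[
\chi=\sum_{j\in\mathcal O}j^{-r-1/2}\phi_j,\qquad
K_0=c_0\Bigl(\la\cdot,\chi\ra\phi_1+\sum_{j\in\mathcal O}j^{-r}\la\cdot,\phi_j\ra\phi_j\Bigr).
\]
Since $\|(I-P_m)\chi\|\le c(m+1)^{-r}$, we can fix $c_0>0$ with $\|K_0\|_r\le1/3$. All even rows and columns of $K_0$ vanish. The operator
\[
K_0^*K_0=c_0^2\Bigl(\la\cdot,\chi\ra\chi+\sum_{j\in\mathcal O}j^{-2r}\la\cdot,\phi_j\ra\phi_j\Bigr)
\]
is compact and has nonnegative entries. So its quadratic form has a unit maximizer $x$ with nonnegative coordinates. This is an eigenvector supported on $\mathcal O$, and hence $\la x,\chi\ra>0$. The eigenvalue equation gives
\be\label{xlow}
\la x,\phi_j\ra\ge cj^{-r-1/2},\qquad j\in\mathcal O .
\ee
Also $x=K_0^*\zeta$, where $\zeta=K_0x/\|K_0\|^2$ is supported on odd indices and $\|\zeta\|\ge1$. Put $t_0=1/(2\|\zeta\|)$ and $y=tx$. By \eqref{interp}, $y\in X_{\nu,1/2}(K')$ for every $K'$ that has the same odd rows as $K_0$.

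\emph{Unread entries.} Put $\Gamma=\dl^{-1/r}$ and fix $\frac12<\vartheta_1<\vartheta_2<\frac1{1+\nu}$. Let $p$ be half the number of integers $k$ with $\Gamma^{\vartheta_1}\le2^k\le\Gamma^{\vartheta_2}$, rounded down. Then $p$ is of order $\ln(1/\dl)$. Let $U=\epsilon\Gamma p^{1/(2r)}$, where $\epsilon>0$ will be chosen independently of $\dl$. Since $pU\ge c\epsilon N_1(\dl)$, it suffices to derive a contradiction from the assumption that at most $pU$ entries are read.

Under this assumption there is a set $\mathcal K$ of $p$ of these integers $k$ for which the rows with indices in $[2^k,2^{k+1})$ contain at most $U$ read entries. Each such block has $2^{k-1}$ even rows. So it has an even row $i_k$ with at most $\ell_k=\lceil2^{1-k}U\rceil$ read entries. For small $\dl$ we have $2^{1-k}U\ge1$, and therefore
\be\label{ell}
\ell_k\le2^{2-k}U,\qquad\sum_{k\in\mathcal K}\ell_k\le8U\Gamma^{-\vartheta_1}=o(\Gamma^{\vartheta_1}).
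\ee
Among the $2\ell_k$ columns $3,5,\dots,4\ell_k+1$, choose a set $J_k$ of $\ell_k$ columns that are unread in row $i_k$. Choose also an even column $l\le2+2\sum_k\ell_k$ that is unread in all the rows $i_k$. By \eqref{ell}, for small $\dl$ all these column indices are smaller than every $i_k$.

\emph{A perturbation.} Put
\[
\psi_k=\ell_k^{-1/2}\sum_{j\in J_k}\phi_j,\qquad F=c_1\sum_{k\in\mathcal K}2^{-rk}\la\cdot,\psi_k\ra\phi_{i_k}.
\]
The matrix of $F$ is lower triangular, so
\[
\|F(I-P_m)\|\le\|(I-P_m)F\|\le c_1\sum_{2^{k+1}>m+1}2^{-rk}.
\]
Hence $\|F\|_r\le1/3$ for a suitable $c_1=c_1(r)>0$. By \eqref{xlow}, $\la y,\psi_k\ra\ge c\ell_k^{-r}$. With \eqref{ell} this gives
\[
\|Fy\|\ge c\sqrt p\;U^{-r}=c\,\epsilon^{-r}\dl,
\]
where $c$ does not depend on $\epsilon$. Fix $C_1$ with $\frac14(4C_1)^{\nu/(1+\nu)}>2C_0$, and then fix $\epsilon$ with $c\epsilon^{-r}\ge C_1$. After multiplying $F$ by a number in $(0,1]$, we may assume that $Fy=C_1\dl z$, where $z$ is a unit vector supported on the rows $i_k$.

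\emph{The second equation.} Define
\[
s=(4C_1\dl)^{1/(1+\nu)},\qquad K'=K_0+F-s\la\cdot,\phi_l\ra z,\qquad y'=y+\tfrac14s^\nu\phi_l .
\]
The operator $K'$ differs from $K_0$ only at unread entries in even rows. The norm $\|\cdot\|_r$ of its last term is at most $s(2\Gamma^{\vartheta_2})^r$. This tends to zero because $\vartheta_2<1/(1+\nu)$. So $K'\in\Hr$ for small $\dl$. Since $l$ is even, $K_0\phi_l=F\phi_l=0$ and $\la y,\phi_l\ra=0$. Hence
\[
K'y'=K_0y+Fy-\tfrac14s^{1+\nu}z=K_0y .
\]

It remains to check the source condition for $y'$. For $j\in\mathcal O$ we have $K_0^*\phi_j=c_0j^{-r}\phi_j$. So $\psi_k$ is the image under $K_0^*$ of a vector supported on $\mathcal O$ with norm at most $c\ell_k^r$. It follows that $F^*z=K_0^*\zeta'=K'^*\zeta'$, where $\zeta'$ is supported on $\mathcal O$. By \eqref{ell},
\[
\|\zeta'\|\le c\sum_{k\in\mathcal K}(\ell_k2^{-k})^r\le1
\]
for small $\dl$. As $K_0^*z=0$, we have $K'^*z=F^*z-s\phi_l$. Therefore $\phi_l=K'^*(\zeta'-z)/s$. Now \eqref{interp} gives $\frac14s^\nu\phi_l\in X_{\nu,1/2}(K')$, and so $y'\in X_{\nu,1}(K')$.

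Thus \eqref{two} applies. But $\|y-y'\|=\frac14(4C_1\dl)^{\nu/(1+\nu)}$, which contradicts the choice of $C_1$.
\end{proof}

\begin{thm}\label{T4}
Let $r>0$, and let a deterministic algorithm be order optimal on $\Hr$ for every $\nu\in(0,1)$. Then for every $\mu>0$ and all small $\dl$, its worst-case cost over $K\in\Hr$, $y\in X_{\mu,1}(K)$ and $\|f_\dl-Ky\|\le\dl$ is at least $cN_\mu(\dl)$. The algorithm of Section 5 is order optimal for all $\mu>0$ and attains this order of cost for all of them simultaneously.
\end{thm}

\begin{proof}
For $\mu<1$ apply Lemma \ref{Llow1} with $\nu=\mu$. For $\mu\ge1$ apply Lemma \ref{Llow2} with $t=\min\{t_0,\|K_0\|^\mu\}$, for which $tx\in X_{\mu,1}(K_0)$. The last assertion is Theorem \ref{T3}.
\end{proof}

\section{Conclusion}

Under the other assumptions of Indratno and Ramm, their scheme converges with consistency error $o(a_n)$ and threshold $C\dl$, $C>2$. The error cannot be relaxed to $O(a_n)$, and $C$ cannot be lowered to $2$. On $\Hr$, the scheme can be run with small square Galerkin systems and separately computed residuals. It then has the optimal order of error and of cost for $0<\mu<1$. The preliminary iteration extends this to every unknown $\mu>0$, at the cost \eqref{N}.

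The lower bounds concern deterministic algorithms, entries in a fixed basis, and the whole class $\Hr$. For $\mu\ge1$ they rely on the algorithm being order optimal for rougher solutions as well, and this assumption cannot be dropped. If $\mu=1$ is known, then by Lemmas \ref{Lb}, \ref{Lerr} and \ref{Lgal} the vector $R_nf_\dl$ with $a_n$ of order $\dl$ has error $O(\sqrt\dl)$ and cost $O(\dl^{-1/r})$. At $\mu=1$, the factor $\ln^{1+1/(2r)}(1/\dl)$ is therefore exactly the price of not knowing the smoothness.

\end{document}
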